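\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\cP}{c_{\mathrm{P}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Langevin-type Monte Carlo under moment conditions]{Sharp error rates of Langevin-type Monte Carlo algorithms under moment conditions}
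\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the error of stochastic gradient Langevin Monte Carlo for Gibbs distributions satisfying a Poincar\'e inequality, with no continuity, growth or monotonicity condition on the gradient of the potential.
If an unbiased stochastic gradient has a moment of order $p\in[2,6]$ under the target, then a warm start and a step size $\eta$ give an error of order $\eta^{(p-2)/4}$ in truncated 2-Wasserstein distance, up to a logarithm and with no explicit dependence on the dimension.
This exponent is optimal for every such $p$, even for exact gradients, so six moments are exactly what a first-order guarantee requires.
Under the dissipativity assumptions of Nakakita, the bound extends to the untruncated distance and to cold starts, and it lowers the sampling complexity for discontinuous gradients from $\widetilde{\mathcal O}(\epsilon^{-12})$ to $\widetilde{\mathcal O}(\epsilon^{-1})$.
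\end{abstract}

\maketitle

\section{Introduction}

Let $U:\R^d\to\R$ be a potential and $\beta>0$ an inverse temperature.
A standard way to draw approximate samples from $\pi(\diff x)\propto e^{-\beta U(x)}\diff x$ is the stochastic gradient Langevin Monte Carlo (SG-LMC) algorithm
\begin{equation}\label{eq:sglmc}
Y_{j+1}=Y_j-\eta G(Y_j,a_j)+\sqrt{2\eta/\beta}\,Z_j .
\end{equation}
Here $\eta>0$ is the step size, $G$ is measurable, the $a_j$ are i.i.d., the $Z_j$ are standard Gaussian vectors, and $Y_0,a_0,Z_0,a_1,\dots$ are independent.
The choice $G=\nabla U$ is the Langevin Monte Carlo (LMC) algorithm.
We write $\mu_k$ for the law of $Y_k$.

Our starting point is the main theorem of Nakakita \cite{Nak}.
It treats dissipative potentials whose weak gradient has a finite modulus of continuity $\omega$, which need not vanish at zero.
In its concise form it states that, for a mollification radius $r\in(0,1]$,
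\begin{equation}\label{eq:nak}
\W_2(\mu_k,\pi)\le C\sqrt d\left\{\left(d^2\frac{\omega(r)}{r}\eta+\delta_*\right)k\eta+r\omega(r)\right\}^{1/4}+e^{Cd-k\eta/(C\cP)},
\end{equation}
provided that the quantity in braces is at most one.
Here $\cP$ is the Poincar\'e constant of $\pi$, and $\delta_*$ collects the squared bias and the variance of $G$ relative to the mollified gradient.
For a discontinuous gradient, \eqref{eq:nak} is at best of order $\eta^{1/8}$, it requires smoothing and large batches, and it does not show that LMC converges.

These limitations come from comparing \eqref{eq:sglmc} with a diffusion, because one then pays for the variation of the drift within each step.
We compare \eqref{eq:sglmc} with another Markov chain instead.
Every probability measure on $\R^d\times\R^d$ with equal marginals defines a stationary chain.
We construct one whose marginals are close to $\pi$ and whose transitions are very close to those of \eqref{eq:sglmc}.
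The construction adds two correctors to $\pi$ and never differentiates $\nabla U$.
The second corrector exists because the drift is a gradient: the quadratic part of the discretisation error is then the divergence of a stress tensor.

\subsection{Related works}

We divide the closest results into three groups: (1) non-smooth potentials, (2) first-order bounds, and (3) irregular or inexact drifts.

(1) The analysis in \cite{Nak} extends that of Raginsky, Rakhlin and Telgarsky \cite{RRT}.
Chewi et al.\ \cite{CELSZ} treat H\"older gradients under functional inequalities, and Lehec \cite{Leh} treats convex Lipschitz potentials.
For non-convex potentials with discontinuous gradients, the best 2-Wasserstein rate that we found in the literature for a subgradient scheme is $\eta^{1/4}$.
It is due to Lytras, Makras and Sabanis \cite{LMS}, who improve on \cite{JLMS}.
They use taming and assume semi-convexity, strong convexity at infinity and polynomial growth.

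(2) For strongly convex potentials with Lipschitz gradients, Pedrotti and Whalley \cite{PeW} prove that the bias of LMC is of order $\eta$.
Paulin and Whalley \cite{PaW} extend this to mean-square Lipschitz gradient noise with four moments; see \cite{KL4} for bounds in relative entropy.
Xin and Zhang \cite{XZ1,XZ2} study the Moreau--Yosida algorithm for strongly convex composite potentials, and reach complexity $\widetilde{\mathcal O}(\epsilon^{-1})$ in \cite{XZ2}.
Their use of Poisson correctors and of residuals in double-divergence form is the closest precedent for our expansion, although their estimates rest on convexity.
Samplers with rejection steps achieve polylogarithmic dependence on the accuracy under pointwise regularity conditions \cite{FYC,CCDR}.
Those are different algorithms; our subject is \eqref{eq:sglmc} itself.

(3) On a fixed time interval, the Euler scheme has weak order $1/2$ for bounded measurable drifts \cite{BJ}.
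A cut-off version has order $(1-d/p)/2$ for drifts in $L^p(\R^d)$ with $p>d$ \cite{JM}.
Lee, Lu and Tan \cite{LLT} analyse LMC for smooth targets when the score error is small only in $L^2(\pi)$.
They use a warm start and a finite horizon, as we do, and they show that the stationary law can be far from $\pi$ under such a condition.

\subsection{Contributions}

Theorem \ref{thm:main} replaces the pointwise assumptions of \cite{Nak} by a moment of the stochastic gradient under $\pi$.
The gradient may be discontinuous, locally unbounded and of superlinear growth, and the number of moments required does not depend on $d$.
Theorem \ref{thm:lower} shows that the resulting exponent $(p-2)/4$ cannot be improved.

Corollary \ref{cor:nak} specialises the result to the assumptions of \cite{Nak}.
Compared with \eqref{eq:nak}, the discretisation term $(\eta\omega(r)/r)^{1/4}$ becomes $\eta$, the mollification term $(r\omega(r))^{1/4}$ becomes $r\omega(r)$, and $\delta_*^{1/4}$ becomes $\delta_*^{1/2}$, up to logarithms.
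If the noise has six moments, its variance drops out of $\delta_*$, so that batches of size one suffice.

There are two limitations.
Like \eqref{eq:nak}, our bound grows with the horizon $k\eta$.
Moreover, for cold starts it carries a large power of $d$, which we have not optimised.
For smooth strongly convex potentials, the bounds of \cite{PeW,PaW} have a better dependence on $d$.

\subsection{Outline}
The results are stated in Section \ref{sec:main} and converted into sampling complexities in Section \ref{sec:alg}.
Section \ref{sec:pre} collects the analytic tools, and Section \ref{sec:proof} contains the proofs of the main results.

\subsection{Notations}
The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ refer to the Euclidean structure for vectors and the Frobenius structure for matrices, and $\|\cdot\|_r$ is the norm of $L^r(\R^d,\diff x)$.
We set $(\nabla A)_{ij}=\partial_jA_i$ and $(\Div T)_i=\sum_j\partial_jT_{ij}$.
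Measures are identified with their densities, $\mu(f)=\int f\diff\mu$, and $\osc f=\sup f-\inf f$.
The standard Gaussian measure is $\gamma$.
The Hellinger distance and the truncated 2-Wasserstein distance are given by
\[
\Hel^2(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2,\qquad
\W_{2,R}^2(\mu,\nu)=\inf_{X\sim\mu,\,X'\sim\nu}\E\left[|X-X'|^2\wedge R^2\right],
\]
and $\W_2=\W_{2,\infty}$.
Unless stated otherwise, $C$ and $c$ are positive absolute constants whose values may change from line to line.
The notation $\widetilde{\mathcal O}$ hides logarithmic factors.

\section{Main results}\label{sec:main}

\subsection{Error estimate for general SG-LMC}

Fix $p\in[2,6]$ and $q\in[1,\infty)$. Our assumptions are as follows.
\begin{enumerate}
\item[(H1)] $U\in W^{1,1}_{\mathrm{loc}}(\R^d)$, and $\Var_\pi(f)\le\cP\,\pi(|\nabla f|^2)$ for all bounded Lipschitz $f$.
\item[(H2)] There is a measurable $G^\circ$ with $\E[G^\circ(x,a_0)]=\nabla U(x)$ for almost all $x$ such that
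\[
M:=\big\|\E|G^\circ(\cdot,a_0)|^p\big\|_{L^q(\pi)}^{1/p}<\infty,\qquad
\delta:=\big\|\E|G(\cdot,a_0)-G^\circ(\cdot,a_0)|^2\big\|_{L^q(\pi)}<\infty .
\]
\item[(H3)] $\mu_0\le w\pi$ for some $w\in[1,\infty)$.
\end{enumerate}

\begin{remark}
The function $G^\circ$ is used only in the analysis.
Put $\widetilde G(x)=\E[G(x,a_0)]$.
For $G^\circ=G-\widetilde G+\nabla U$, the quantity $\delta$ is the squared bias alone.
For $G^\circ=\nabla U$, it also contains the variance, and then the noise needs only two moments.
One takes $q=1$ for a warm start, and $q$ of order $\log w$ for a cold start.
\end{remark}

\begin{theorem}[error estimate under moment conditions]\label{thm:main}
There is an absolute constant $C\ge1$ with the following property.
Assume (H1)--(H3), let $\eta>0$, $k\ge1$ and $R>0$, and put
\[
\Err:=w^{2/q}k\left\{\left(q^5\beta\eta M^2\right)^{p/2}+\beta\eta\delta\right\}+w\exp\left(-\frac{k\eta}{C\beta\cP}\right).
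\]
Then
\begin{equation}\label{eq:main}
\W_{2,R}^2(\mu_k,\pi)\le C(\cP+R^2)\,\Err,\qquad
\Hel^2(\mu_k,\pi)\le C\left(\Err+q^5\beta\eta M^2\right).
\end{equation}
If in addition $\E[|Y_j|^2\mid Y_0=x]\le|x|^2+R^2$ for all $j$ and almost all $x$, then
\begin{equation}\label{eq:full}
\W_2^2(\mu_k,\pi)\le C\left\{(\cP+R^2)\,\Err+kw\int_{|x|>R}|x|^2\diff\pi+k\Theta_R\right\},
\end{equation}
where $\Theta_R:=\esssup_{|x|\le R}\E[(|Y_1-x|-R)_+^2\mid Y_0=x]$.
\end{theorem}

In particular, if $\delta=0$ and $k\eta$ is a sufficiently large multiple of $\log(1/\eta)$, then
\[
\W_{2,R}(\mu_k,\pi)=\mathcal O\left(\eta^{(p-2)/4}\sqrt{\log(1/\eta)}\right).
\]

\subsection{Concise representation for dissipative potentials}\label{sec:concise}

Let $\omega_\phi(r)=\sup_{|x-y|\le r}|\phi(x)-\phi(y)|$ and $\|\phi\|_{\mathbb M}=|\phi(0)|+\omega_\phi(1)$.
Let $\rho$ be the probability density proportional to $(1-|x|^2)_+^2$.
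Put $\bar U_r=U*r^{-d}\rho(\cdot/r)$ for $r\in(0,1]$, and $\bar U_0=U$.
For a fixed $r\in[0,1]$ we consider the following conditions, which for $r>0$ are implied by (A1)--(A6) of \cite{Nak}.
\begin{enumerate}
\item[(N1)] $U\ge0$ is locally Lipschitz, $\|\nabla U\|_{\mathbb M}+\|\widetilde G\|_{\mathbb M}<\infty$, and for some $m,\tilde m,b_0>0$,
\[
\langle x,\nabla U(x)\rangle\ge m|x|^2-b_0,\qquad \langle x,\widetilde G(x)\rangle\ge\tilde m|x|^2-b_0 .
\]
\item[(N2)] For almost all $x$,
\begin{align*}
|\widetilde G(x)-\nabla\bar U_r(x)|^2&\le2\delta_{\mathbf b,2}|x|^2+2\delta_{\mathbf b,0},\\
\E|G(x,a_0)-\widetilde G(x)|^2&\le2\delta_{\mathbf v,2}|x|^2+2\delta_{\mathbf v,0}.
\end{align*}
\item[(N3)] $\mu_0\propto e^{-\Psi}$, where $\beta\|\nabla U\|_{\mathbb M}|x|^2-b_1\le\Psi(x)\le b_1(1+|x|^2)$ for some $b_1>0$.
\end{enumerate}
Whenever these conditions are in force, $C$ may depend on $\beta$, $m$, $\tilde m$ and on upper bounds for $b_0$, $b_1$, $U(0)$, $\|\nabla U\|_{\mathbb M}$, $\|\widetilde G\|_{\mathbb M}$ and $\eta\delta_{\mathbf v,0}$, but on nothing else.

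\begin{corollary}[error estimate under dissipativity]\label{cor:nak}
Assume (N1)--(N3) and
$0<\eta\le1\wedge\tilde m/\{2(\omega_{\widetilde G}(1)^2+\delta_{\mathbf v,2})\}$.
Then for all $k\ge1$,
\begin{align*}
\W_2^2(\mu_k,\pi)&\le C\left(\cP+d+\log\frac1\eta\right)\left\{k\eta\left((1+\varsigma)^6d^{18}\eta^2+\delta_*\right)+e^{Cd-k\eta/(C\cP)}\right\}\\
&\quad+C\cP\left(r\omega_{\nabla U}(r)\right)^2,
\end{align*}
where $\varsigma=0$ and $\delta_*=d(\delta_{\mathbf b,2}+\delta_{\mathbf v,2})+\delta_{\mathbf b,0}+\delta_{\mathbf v,0}$.
If $\E|G(x,a_0)-\widetilde G(x)|^6\le\varsigma^6(1+|x|)^6$ for some $\varsigma\ge0$, the bound also holds with this $\varsigma$ and with $\delta_*=d\delta_{\mathbf b,2}+\delta_{\mathbf b,0}$.
\end{corollary}

\subsection{Optimality of the exponent}

The lower bound already holds in dimension one, for exact gradients, and for a chain started from the target.

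\begin{theorem}[lower bound]\label{thm:lower}
Let $p\in[2,6]$ and $\ell>p-2$.
There are $c,C>0$, depending only on $p$ and $\ell$, such that the following holds whenever $\eta\le c$ and $C\le k\eta\le1/\eta$.
There is a locally Lipschitz $U:\R\to\R$ for which LMC with $\beta=1$ and $\mu_0=\pi$ satisfies (H1)--(H3) with $q=w=1$, $\delta=0$ and $\cP+M\le C$, whereas
\[
\W_{2,1}(\mu_k,\pi)\ge c\,\eta^{\ell/4}.
\]
\end{theorem}

\begin{remark}
Moments beyond the sixth do not help.
For $U(x)=x^2/2$, $\beta=1$, $\mu_0=\pi$ and $\eta\le1\le k\eta$, the law $\mu_k$ of LMC is a centred Gaussian with variance in $[1+c\eta,2]$.
Testing against $\cos x$ gives $\W_{2,1}(\mu_k,\pi)\ge c\eta$.
The worst-case exponent under a moment of order $p\ge2$ is therefore $\min\{(p-2)/4,1\}$.
\end{remark}

\section{Sampling complexities of Langevin-type algorithms}\label{sec:alg}

\subsection{Unbiased algorithms with a warm start}

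\begin{proposition}\label{prop:warm}
Assume (H1)--(H3) with $p\in(2,6]$, $q=1$ and $G^\circ=G$.
For $\epsilon\in(0,1]$ put $\Lambda=\beta^2\cP M^2\log(ew/\epsilon)$.
There are $\eta$ and $k$ such that
\[
k\le C\Lambda^{p/(p-2)}(w/\epsilon)^{4/(p-2)},\qquad
\W_{2,R}(\mu_k,\pi)\le C\epsilon\sqrt{\cP+R^2}\quad\text{for all }R>0.
\]
\end{proposition}

\begin{proof}
We have $\Lambda\ge1$ by \eqref{eq:CR} below.
Take $\beta\eta M^2=(\epsilon^2/(w^2\Lambda))^{2/(p-2)}$ and $k=\lceil2C\Lambda/(\beta\eta M^2)\rceil$, with $C$ as in Theorem \ref{thm:main}.
Both terms of $\Err$ are then at most an absolute multiple of $\epsilon^2$.
\end{proof}

For $p=6$ the complexity is $\mathcal O(w\Lambda^{3/2}/\epsilon)$.
Some truncation is needed at this level of generality, since (H2) allows enormous steps from places where $\pi$ is small.
It can be removed by projecting the last iterate.
If $\Pi_R$ is the projection onto $\{|x|\le R\}$, then
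\[
\W_2(\mathrm{Law}(\Pi_RY_k),\pi)\le\W_{2,2R}(\mu_k,\pi)+\pi\big((|x|-R)_+^2\big)^{1/2}.
\]
A Poincar\'e inequality implies exponential tails \cite{BGL}, so the last term is at most $\epsilon$ for some $R=\mathcal O(\log(1/\epsilon))$.

\subsubsection{An example with an unbounded gradient}
Let $\alpha\in(1/2,1)$, $\lambda_1,\lambda_2>0$ and
\[
U(x)=L(x)+\lambda_1\sum_{i=1}^d|x_i|^\alpha+\lambda_2|x|^2,
\]
where $L$ is bounded and locally Lipschitz with a gradient of polynomial growth.
A bounded Lipschitz loss of a deep ReLU network is of this form.
Condition (H1) follows from tensorisation and bounded perturbation \cite{BGL}, and $\nabla U\in L^p(\pi)$ for all $p<1/(1-\alpha)$.
Hence Proposition \ref{prop:warm} applies to LMC, with $p=6$ when $\alpha>5/6$.
This potential is not semi-convex, and its gradient has no finite modulus of continuity.

\subsection{LMC, spherical smoothing and zeroth-order algorithms}

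Let $U$ and $\mu_0$ be as in (N1) and (N3).
We consider four choices of $G$, each with a batch of size one.
\begin{enumerate}
\item[(a)] LMC: $G=\nabla U(x)$, with $r=0$.
\item[(b)] Spherically smoothed LMC \cite{Nak}: $G=\nabla U(x+r\xi)$ with $\xi\sim\rho$.
\item[(c)] Spherically smoothed SG-LMC \cite{Nak}: $G=\nabla U_I(x+r\xi)$. Here $U=N^{-1}\sum_{i=1}^NU_i$ with locally Lipschitz $U_i$ and $|\nabla U_i(x)|\le C(1+|x|)$, and the index $I$ is uniform and independent of $\xi\sim\rho$.
\item[(d)] A zeroth-order algorithm: $G=\|\nabla\rho\|_1\,r^{-1}\{U(x+r\xi)-U(x)\}\,\xi/|\xi|$ with $\xi\sim|\nabla\rho|/\|\nabla\rho\|_1$.
\end{enumerate}
Choice (d) is the zeroth-order estimator of \cite{Nak}, with the sampling density changed so that the weight is bounded.

\begin{proposition}
For all sufficiently small $\epsilon$, each of (a)--(c) achieves $\W_2(\mu_k,\pi)\le\epsilon$ with
\[
k=\widetilde{\mathcal O}\left(d^{21/2}\cP^{3/2}(\cP+d)^{1/2}\,\epsilon^{-1}\right).
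\]
The same holds for (d) with an additional factor $d^3$.
\end{proposition}

\begin{proof}
In every case $\widetilde G=\nabla\bar U_r$; for (d) this is an integration by parts.
Since $|\nabla\bar U_r-\nabla U|\le\omega_{\nabla U}(1)$, condition (N1) holds uniformly in $r$.
The second part of Corollary \ref{cor:nak} applies with $\delta_*=0$.
We have $\varsigma\le C$ in (a)--(c), and $\varsigma\le Cd$ in (d) because $\|\nabla\rho\|_1\le d+2$ \cite{Nak}.
It remains to take $r\le\epsilon/(C\sqrt{\cP})$, a horizon $k\eta=\widetilde{\mathcal O}(\cP d)$, and
$\eta^{-1}=\widetilde{\mathcal O}((1+\varsigma)^3d^{19/2}\sqrt{\cP(\cP+d)}/\epsilon)$.
\end{proof}

For comparison, the complexity stated in \cite{Nak} for spherically smoothed LMC is $\widetilde{\mathcal O}(d^{11}\cP^3\epsilon^{-12})$.

\section{Preliminary results}\label{sec:pre}

\subsection{The heat semigroup and two decompositions}

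Let $Z\sim\gamma$ and $H_tf(x)=\E f(x+\sqrt{2t}Z)$.
Put $H=H_1$ and $\bar H=\int_0^1H_t\diff t$, so that $\Delta\bar H=H-1$.
With $y=x+\sqrt{2t}Z$, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\begin{gathered}
\nabla H_tF=\frac{\E[F(y)\otimes Z]}{\sqrt{2t}},\qquad
\Div H_tF=\frac{\E[F(y)Z]}{\sqrt{2t}},\\
\Div\Div H_tT=\frac{\E\langle T(y),Z\otimes Z-I\rangle}{2t},
\end{gathered}
\end{equation}
where $FZ$ denotes contraction in the last index.
Norms of random fields are taken with respect to $\diff x\otimes\Prob$.
Translation invariance and the moment bounds for Gaussian chaos give, for $r\ge1$,
\begin{equation}\label{eq:chaos}
\|F(y)Z\|_r\le\sqrt r\|F\|_r,\qquad\|\langle T(y),Z\otimes Z-I\rangle\|_r\le2r\|T\|_r .
\end{equation}
Bessel's inequality gives
\begin{equation}\label{eq:bessel}
2t|\nabla H_tF|^2\le H_t|F|^2-|H_tF|^2 .
\end{equation}
Hence, on $L^r$ with $r\ge2$, the operators $\nabla H_t$ and $\Div H_t$ have norms at most $t^{-1/2}$ and $(r/t)^{1/2}$.
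Composing them, we obtain for $n=1,2,3$
\begin{equation}\label{eq:heat}
\|\Delta^nH_tF\|_r\le Cr^{n/2}t^{-n}\|F\|_r,\qquad
\|\Delta^nH_tf\|_r\le Cr^{n/2}t^{1/2-n}\|\nabla f\|_r .
\end{equation}

Let $\varpi(t)=\frac12\{t\}(1-\{t\})$, where $\{t\}$ is the fractional part of $t$, and define
\begin{equation}\label{eq:K}
K=H-\tfrac12\Delta H-\int_1^\infty\varpi(t)\Delta^3H_t\diff t
=H-\tfrac12\Delta H+\int_1^\infty\varpi'(t)\Delta^2H_t\diff t .
\end{equation}

\begin{lemma}[stress tensor]\label{lem:K}
Let $r\ge2$. The operator $K$ has norm at most $Cr$ on scalar or vector fields in $L^r$, and $\bar HK=H$.
For $\psi\in W^{1,r}(\R^d)$ and $\varphi=K\psi-\psi$, there are fields $V$, $T$, $\varrho$ such that
\[
\varphi=\Div V,\qquad\varphi\nabla\psi=\Div T+\nabla\varrho,
\]
\[
\|\varphi\|_r+\|\nabla\varphi\|_r+\|V\|_r\le Cr\|\nabla\psi\|_r,\qquad
\|T\|_{r/2}+\|\varrho\|_{r/2}\le Cr^{3/2}\|\nabla\psi\|_r^2 .
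\]
\end{lemma}

\begin{proof}
Apply the trapezoidal formula $\sum_{j\ge1}g(j)=\frac12g(1)+\int_1^\infty(g+\varpi g'')\diff t$ to $g(t)=|\xi|^2e^{-t|\xi|^2}$.
It shows that $K$ has Fourier symbol $|\xi|^2/(e^{|\xi|^2}-1)$, and therefore $\bar HK=H$.
The bounds on $K$, $\varphi$ and $\nabla\varphi$ follow from \eqref{eq:heat}, the second form of \eqref{eq:K}, and $(H-1)\psi=\int_0^1\Delta H_t\psi\,\diff t$.
We take $V=(\bar H-\frac12H-\int_1^\infty\varpi\Delta^2H_t\diff t)\nabla\psi$.

Put $u_t=H_t\psi$ and $N=\|\nabla\psi\|_r$.
Say that a vector field has \emph{cost} $B$ if it equals $\Div T+\nabla\varrho$ with $\|T\|_{r/2}+\|\varrho\|_{r/2}\le B$.
By the first form of \eqref{eq:K}, it suffices to show that $(\Delta^nu_t)\nabla\psi$ has cost $Cr^{3/2}t^{1-n}N^2$ for $n=1$ and $n=3$, and then to integrate in $t$.
We use the classical identities of Green and Rellich,
\begin{equation}\label{eq:green}
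A\Delta g-g\Delta A=\Div(A\otimes\nabla g-g\nabla A),\qquad
\Delta g\,\nabla g=\Div(\nabla g\otimes\nabla g)-\tfrac12\nabla|\nabla g|^2 .
\end{equation}

For $0<\tau\le t/2$ take $A=\nabla u_\tau$ and $g=\Delta^nu_{t-\tau}$.
Then $\partial_\tau(gA)=g\Delta A-A\Delta g$.
By \eqref{eq:heat} and the first identity, this field has cost $Cr^{n/2}(t^{-n}+t^{1/2-n}\tau^{-1/2})N^2$.
Put $u=u_{t/2}$.
Integration in $\tau$ shows that $(\Delta^nu_t)\nabla\psi-(\Delta^nu)\nabla u$ has cost $Cr^{n/2}t^{1-n}N^2$.

For $n=1$, the second identity shows that $\Delta u\nabla u$ has cost $CN^2$.
For $n=3$, the first identity with $A=\nabla u$ and $g=\Delta^2u$ replaces $\Delta^3u\nabla u$ by $\Delta^2u\nabla\Delta u$ at cost $Crt^{-2}N^2$.
The latter field has cost $Crt^{-2}N^2$ by the second identity with $g=\Delta u$.
\end{proof}

Let $\mathcal R=\nabla(-\Delta)^{-1/2}$.
Ba\~nuelos and Wang \cite{BW} proved that $\|\mathcal Rf\|_r\le C\max\{r,r'\}\|f\|_r$ for scalar $f$ and $1<r<\infty$, in every dimension, where $r'=r/(r-1)$.

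\begin{lemma}[Helmholtz decomposition]\label{lem:helm}
Let $r\ge2$ and $v=\Div T+\nabla\varrho$ with $v,T,\varrho\in L^r$.
Then $v=\nabla\vartheta+\Div\Omega$, where $\Omega$ is an antisymmetric matrix field and
\[
\|\vartheta\|_r+\|\nabla\vartheta\|_r+\|\Omega\|_r\le Cr^{5/2}\left(\|v\|_r+\|T\|_r+\|\varrho\|_r\right).
\]
\end{lemma}

\begin{proof}
For a vector field $A$, apply the scalar bound to $\langle A,Z\rangle$ and average over $Z$.
By the equivalence of Gaussian moments, $\mathcal R$ maps vector fields to matrix fields with norm at most $Cr^{3/2}$ in $L^r$ and at most $Cr$ in $L^{r'}$.
Its adjoint $\mathcal R^*=-\Div(-\Delta)^{-1/2}$ therefore has norm at most $Cr$ in $L^r$, on both vector and matrix fields.
Set
\[
\vartheta=\varrho-\mathcal R^*\mathcal R^*T,\qquad\Omega=\mathcal R\mathcal R^*T-(\mathcal R\mathcal R^*T)^\top .
\]
Comparison of Fourier symbols, followed by approximation, gives $v=\nabla\vartheta+\Div\Omega$ and $\nabla\vartheta=\mathcal R\mathcal R^*v$.
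The bounds follow.
\end{proof}

\subsection{Weighted estimates}\label{sec:weights}

In this subsection $P\ge2$ is a real number, $\eps>0$, and $\pi=\psi^P$ is an almost everywhere positive probability density with $\psi\in W^{1,P}(\R^d)$ and $\|\nabla\psi\|_P\le\eps/P$.
For $1\le j\le P$ define
\[
[f]_j=\left(\int\min\left\{\frac{|f|}\pi,\left(\frac{|f|}\pi\right)^{P/j}\right\}\diff\pi\right)^{1/P}.
\]
Thus $[f]_j\le\lambda$ says that $f/\pi$ is of size $\lambda^j$ in $L^{P/j}(\pi)$, apart from a part of $f$ with mass at most $\lambda^P$.
The following facts are immediate and will be used without comment:
\begin{gather*}
[f]_i\le[f]_j\ \ (i\le j),\qquad[f+g]_j\le2([f]_j+[g]_j),\qquad[Af]_j\le A[f]_j\ \ (A\ge1),\\
[f]_j\le\|f\|_1^{1/P},\qquad[\psi^{P-j}g]_j\le\|g\|_{P/j}^{1/j}.
\end{gather*}

Let $y=x+\sqrt{2t}Z$ and $\zeta=\psi(y)-\psi(x)$.
We write $\E$ for the expectation with $t=1$, and $\bar\E$ for the expectation with $t$ uniform on $[0,1]$ and independent of $Z$.
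Integration along the segment from $x$ to $y$ gives, in both cases,
\begin{equation}\label{eq:zeta}
\|P\zeta\|_P\le\sqrt{2P}\,\eps .
\end{equation}
The next lemma moves powers of $\psi$ from $y$ to $x$.

\begin{lemma}[freezing the weight]\label{lem:freeze}
Let $i,j\ge0$ be integers with $1\le i+j\le3\wedge P$.
Let $\mathsf r_{i,j}$ be $\psi(y)^{P-j}=(\psi(x)+\zeta)^{P-j}$ minus the first $i$ terms of its Taylor expansion in $\zeta$.
If a random field $X$ satisfies $\|X\|_{P/j}\le A\eps^j$ with $A\ge P^{j/2}$, where $P/0=\infty$, then
\[
\big[\E(\mathsf r_{i,j}X)\big]_{i+j}\le C\big(AP^{i/2}\big)^{1/(i+j)}\eps,
\]
and likewise for $\bar\E$.
Moreover, for $j\in\{2,3\}$ with $j\le P$,
\begin{equation}\label{eq:Hf}
[Hf]_j\le C\big([f]_j+\sqrt P\eps\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $\psi+|\zeta|\le(1+1/P)\max\{\psi,P|\zeta|\}$, Taylor's theorem gives
\[
|\mathsf r_{i,j}|\le|P\zeta|^i(\psi+|\zeta|)^{P-i-j}\le e\,\psi^{P-i-j}|P\zeta|^i+e\,|P\zeta|^{P-j}.
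\]
By H\"older's inequality and \eqref{eq:zeta}, the first term contributes $\psi^{P-i-j}g$ with $\|g\|_{P/(i+j)}\le CAP^{i/2}\eps^{i+j}$.
The second contributes a function with $L^1$ norm at most $e(\sqrt{2P}\eps)^PAP^{-j/2}$.
The $P$-th root of this number obeys the asserted bound, because $AP^{-j/2}\ge1$ and $P\ge i+j$.

For \eqref{eq:Hf}, write $f\mathbb I_{\{|f|\le\pi\}}=\psi^{P-j}g$, so that $\|g\|_{P/j}\le[f]_j^j$, and use the case $i=0$ with $X=g(y)$.
The remaining part of $f$ has $L^1$ norm at most $[f]_j^P$, and $H$ is a contraction of $L^1$.
\end{proof}

\subsection{Hellinger and Wasserstein distances}

We use the following chain rule, which is due to Jayram \cite{Jay} and Foster, Han, Qian and Rakhlin \cite[Lemma D.2]{FHQR}.

\begin{proposition}\label{prop:chain}
Let $\Prob$ and $\widetilde\Prob$ be the laws on $(\R^d)^{k+1}$ of Markov chains with kernels $Q$ and $\widetilde Q$ and a common initial law $\mu_0$. Then
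\[
\Hel^2(\Prob,\widetilde\Prob)\le C\sum_{j=0}^{k-1}\int\Hel^2\big(Q(x,\cdot),\widetilde Q(x,\cdot)\big)\,(\mu_0\widetilde Q^j)(\diff x).
\]
\end{proposition}

The next lemma adds a defect term to Peyre's comparison of $\W_2$ with a negative Sobolev norm \cite{Pey}; see also Liu \cite{Liu}.

\begin{lemma}\label{lem:transport}
Let $\mu$ and $\pi$ be probability densities such that
\[
|\mu(f)-\pi(f)|\le A\|\nabla f\|_{L^2(\pi)}+B\osc f
\]
for all bounded Lipschitz $f$. Then $\W_{2,R}^2(\mu,\pi)\le4A^2+BR^2$.
\end{lemma}

\begin{proof}
Put $f_t(x)=\inf_y\{f(y)+|x-y|^2/(2t)\}$.
Apply Kantorovich duality \cite{Vil} to the cost $\frac12(|x-y|^2\wedge R^2)$.
It shows that $\frac12\W_{2,R}^2$ is at most the supremum of $\mu(f_1)-\pi(f)$ over Lipschitz $f$ with $\osc f\le R^2/2$.
For such $f$, the function $f_t$ is Lipschitz in $(t,x)$, satisfies $\osc f_t\le R^2/2$, and solves $\partial_tf_t=-\frac12|\nabla f_t|^2$ almost everywhere.
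Let $\pi_t=(1-t)^2\pi+(1-(1-t)^2)\mu$ and $g_t=(1-t)\|\nabla f_t\|_{L^2(\pi)}$.
For almost all $t$,
\[
\frac{\diff}{\diff t}\pi_t(f_t)\le-\tfrac12g_t^2+2Ag_t+(1-t)BR^2\le2A^2+(1-t)BR^2 .
\]
Integration over $[0,1]$ finishes the proof.
\end{proof}

If $|x-y|>2R$, then $\max\{|x|,|y|\}\ge|x-y|/2>R$. Consequently,
\begin{equation}\label{eq:untruncate}
\W_2^2(\mu,\pi)\le\W_{2,2R}^2(\mu,\pi)+4\int_{|x|>R}|x|^2\diff(\mu+\pi).
\end{equation}

\section{Proofs of the main results}\label{sec:proof}

Until the end of Section \ref{sec:proofmain}, we assume (H1)--(H3) and multiply the space variable by $\sqrt{\beta/\eta}$, keeping the names of all measures and functions.
One step of \eqref{eq:sglmc} becomes $x\mapsto x-\sqrt{\beta\eta}\,G+\sqrt2Z$, and we call its kernel $Q$.
Set
\[
P=pq,\qquad\eps=\sqrt{\beta\eta}\,M,\qquad\lambda=P^{5/2}\eps,\qquad\kappa=\beta\cP/\eta,
\]
so that $\pi$ now satisfies a Poincar\'e inequality with constant $\kappa$. Set also
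\[
b=-\sqrt{\beta\eta}\,G^\circ(x,a_0),\quad s=\E b,\quad\sigma=(\E|b|^p)^{1/p},\quad
\hat b=b\,\mathbb I_{\{|b|\le1\}},\quad\Sigma=\E[\hat b\otimes\hat b].
\]
Then $s=\nabla\log\pi$, $|s|\le\sigma$, $|\Sigma|\le\sigma\wedge\sigma^2$ and $\|\sigma\|_{L^P(\pi)}=\eps$.

The function $\psi=\pi^{1/P}$ has a representative that is absolutely continuous on almost all coordinate lines, with $\nabla\psi=\psi s/P$.
Hence $\psi\in W^{1,P}$ and $\|\nabla\psi\|_P\le\eps/P$, so Section \ref{sec:weights} applies.
For bounded Lipschitz $f$, integration by parts gives $|\pi(\partial_1f)|\le\eps\Var_\pi(f)^{1/2}\le\eps\sqrt\kappa\|\nabla f\|_{L^2(\pi)}$.
Taking truncations of $x_1$ for $f$, we obtain the Cram\'er--Rao inequality
\begin{equation}\label{eq:CR}
\beta^2\cP M^2=\kappa\eps^2\ge1 .
\end{equation}

\subsection{Correctors}

We first solve the stationarity equation of the algorithm, expanded to second order in the drift, up to a small flux $J$.
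For smooth coefficients, expansions of the numerical invariant law in the step size go back to Talay and Tubaro \cite{TT}.

\begin{proposition}[correctors]\label{prop:corr}
There are integrable functions $\phi_1,\phi_2$ and integrable vector fields $J,F$ such that $\nu_0=\pi+\phi_1+\phi_2$ satisfies
\begin{equation}\label{eq:stat}
H\nu_0-\Div H\big(s(\pi+\phi_1)+J\big)+\tfrac12\Div\Div H(\pi\Sigma)=\nu_0,
\end{equation}
and
\begin{gather*}
[\phi_1]_1+[\phi_2]_2+[\phi_1-\Div F]_2+\|F/\pi\|_{L^2(\pi)}\le C\lambda,\\
[s\phi_1]_2+[J]_{p/2}\le CP^2\eps .
\end{gather*}
\end{proposition}

\begin{proof}
\emph{(1) The first corrector.}
Take $\varphi$ and $V$ from Lemma \ref{lem:K} with $r=P$, so that $\|\varphi\|_P+\|\nabla\varphi\|_P+\|V\|_P\le C\eps$. Put
\[
\phi_1=P\psi^{P-1}\varphi,\qquad F=P\psi^{P-1}V .
\]
Then $\phi_1\in W^{1,1}$, and both $\phi_1/\pi$ and $F/\pi$ have $L^P(\pi)$ norm at most $CP\eps$. Moreover,
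\[
s\phi_1=P^2\psi^{P-2}\varphi\nabla\psi,\qquad\Div F-\phi_1=P(P-1)\psi^{P-2}\langle\nabla\psi,V\rangle .
\]
This proves all the asserted bounds that involve $\phi_1$ or $F$. Define
\begin{align*}
J_0&=\bar H\nabla(\pi+\phi_1)-H\big(s(\pi+\phi_1)\big)+\tfrac12\Div H(\pi\Sigma),\\
e_0=\Div J_0&=(H-1)(\pi+\phi_1)-\Div H\big(s(\pi+\phi_1)\big)+\tfrac12\Div\Div H(\pi\Sigma).
\end{align*}
Equation \eqref{eq:stat} is equivalent to
\begin{equation}\label{eq:goal}
e_0+(H-1)\phi_2=\Div HJ .
\end{equation}

\emph{(2) Cancellation at first order.}
We claim that
\begin{equation}\label{eq:second}
[J_0]_2+[e_0]_2\le CP\eps .
\end{equation}
By the product rule,
\begin{equation}\label{eq:J0}
\begin{aligned}
J_0&=P\bar H\big(\psi^{P-1}\nabla K\psi\big)-PH\big(\psi^{P-1}\nabla\psi\big)\\
&\quad+\big\{P(P-1)\bar H-P^2H\big\}\big(\psi^{P-2}\varphi\nabla\psi\big)+\tfrac12\Div H\big(\psi^{P-2}\,\psi^2\Sigma\big).
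\end{aligned}
\end{equation}
Apply Lemma \ref{lem:freeze} to the first line with $(i,j)=(1,1)$ and $A=CP$.
The retained Taylor terms add up to $P\psi^{P-1}\nabla(\bar HK-H)\psi=0$.
Apply the lemma to the second line with $(i,j)=(0,2)$ and $A=CP$, using \eqref{eq:ibp}, \eqref{eq:chaos} and $\|\psi^2\Sigma\|_{P/2}\le\eps^2$.
This proves the bound on $J_0$.

For $e_0$, use $(i,j)=(2,0)$ and $X=1$ for $H\pi$, and use $(i,j)=(1,1)$ and $A=CP$ for $H\phi_1$ and $\Div H(s\pi)$.
Together with $-\pi-\phi_1$, the retained terms add up to
\[
P\psi^{P-1}\{(H-1)K\psi-\Delta H\psi\}=P\psi^{P-1}\Delta(\bar HK-H)\psi=0 .
\]
For $\Div H(s\phi_1)$ and $\Div\Div H(\pi\Sigma)$, use $(i,j)=(0,2)$ and $A=CP^{3/2}$, again with \eqref{eq:ibp} and \eqref{eq:chaos}.
This proves \eqref{eq:second}.

If $p\le4$, then $\phi_2=e_0$ and $J=J_0$ satisfy \eqref{eq:goal} and the required bounds.
From now on we assume $p>4$, so that $P>4$.

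\emph{(3) The flux at second order.}
Retain one more Taylor term in \eqref{eq:J0}; that is, use $(i,j)=(2,1)$ in the first line and $(i,j)=(1,2)$ in the second.
We obtain $J_0=\psi^{P-2}v+J_1$ with $[J_1]_3\le CP\eps$, where
\begin{align*}
v&=P(P-1)v_1-P^2H(\varphi\nabla\psi)+\tfrac12\Div H(\psi^2\Sigma),\\
v_1&=\bar\E\big[\zeta\,\nabla(\psi+\varphi)(y)+\varphi(y)\nabla\psi(y)\big]-\E\big[\zeta\,\nabla\psi(y)\big].
\end{align*}
Let $\varrho_1=\bar\E[\zeta^2/2+\zeta\varphi(y)]-\E[\zeta^2/2]$.
Differentiation in $x$ gives
\[
\nabla\varrho_1=v_1-\big(\bar\E[\zeta+\varphi(y)]-\E\zeta\big)\nabla\psi=v_1-(\bar HK\psi-H\psi)\nabla\psi=v_1 .
\]
By \eqref{eq:zeta}, $\|v_1\|_{P/2}+\|\varrho_1\|_{P/2}\le CP^{-1/2}\eps^2$.
Combining this with the decomposition of $\varphi\nabla\psi$ in Lemma \ref{lem:K}, we find $v=\Div T+\nabla\varrho$ with
\[
\|v\|_{P/2}+\|T\|_{P/2}+\|\varrho\|_{P/2}\le CP^{3/2}\eps^2 .
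\]
Lemma \ref{lem:helm} now gives $v=\nabla\vartheta+\Div\Omega$ with $\Omega$ antisymmetric.
Together with the bound on $K$, it yields
\begin{equation}\label{eq:theta}
\|K\vartheta\|_{P/2}+\|K\nabla\vartheta\|_{P/2}+\|\Omega\|_{P/2}\le CP^5\eps^2 .
\end{equation}

\emph{(4) The second corrector.}
Put
\[
\tilde\phi=-\psi^{P-2}K\vartheta,\qquad J=HJ_0+\bar H\nabla\tilde\phi-\Div\big(\psi^{P-2}H\Omega\big).
\]
The last term of $J$ is divergence-free because $\Omega$ is antisymmetric.
Hence
\[
e_1:=\Div J=He_0+(H-1)\tilde\phi .
\]
For $\phi_2=e_0+\tilde\phi+e_1$, the left side of \eqref{eq:goal} equals $e_1+(H-1)e_1=\Div HJ$, as required.
By \eqref{eq:Hf}, \eqref{eq:second} and \eqref{eq:theta}, we have $[\phi_2]_2\le C\lambda$.

It remains to estimate $J$. The product rule gives
\begin{align*}
J&=H\big(\psi^{P-2}v\big)-\bar H\big(\psi^{P-2}K\nabla\vartheta\big)-\psi^{P-2}H\Div\Omega\\
&\quad+HJ_1-(P-2)\bar H\big(\psi^{P-3}(K\vartheta)\nabla\psi\big)-(P-2)\psi^{P-3}(H\Omega)\nabla\psi .
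\end{align*}
Apply Lemma \ref{lem:freeze} to the first two terms with $(i,j)=(1,2)$ and $A=CP^5$.
What is retained of the first line is $\psi^{P-2}H(v-\nabla\vartheta-\Div\Omega)=0$, and the remainders have $[\,\cdot\,]_3\le CP^{11/6}\eps$.
Each term of the second line has $[\,\cdot\,]_3\le CP^{5/3}\eps$: use \eqref{eq:Hf} for the first, the case $(i,j)=(0,3)$ with $A=CP^5$ for the second, and H\"older's inequality for the third.
Thus $[J]_{p/2}\le[J]_3\le CP^2\eps$.
\end{proof}

\subsection{A stationary comparison chain}

We now turn \eqref{eq:stat} into a Markov kernel with an exactly known invariant law.
Below, $H$ also denotes the kernel $x\mapsto N(x,2I)$.

\begin{proposition}[comparison chain]\label{prop:comp}
If $\lambda\le c$, there is a Markov kernel $\widetilde Q$ with an invariant probability density $\nu$ such that
\begin{gather}
\nu\otimes\widetilde Q\ge\tfrac14\,\pi\otimes H,\qquad\|(\nu-3\pi)_+\|_1+\|(\nu-3H\pi)_+\|_1\le(C\lambda)^P,\label{eq:dom}\\
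\big\|\Hel^2\big(Q(x,\cdot),\widetilde Q(x,\cdot)\big)\big\|_{L^q(\nu)}\le C(\lambda^p+\beta\eta\delta),\label{eq:kernel}
\end{gather}
and $\Hel^2(\nu,\pi)\le C\lambda^2$.
Moreover, for all bounded Lipschitz $f$,
\begin{equation}\label{eq:weak}
|\nu(f)-\pi(f)|\le C\sqrt{\kappa(\lambda^4+\lambda^p)}\,\|\nabla f\|_{L^2(\pi)}+C\lambda^p\osc f .
\end{equation}
\end{proposition}

\begin{proof}
\emph{(1) Construction.}
We identify a function $S(x,z)$ with the image of $S(x,z)\,\diff x\,\gamma(\diff z)$ under $(x,z)\mapsto(x,x+\sqrt2z)$. Let
\[
S(x,z)=\nu_0+\frac1{\sqrt2}\big\langle s(\pi+\phi_1)+J,z\big\rangle+\frac\pi4\langle\Sigma,z\otimes z-I\rangle,
\]
with all coefficients evaluated at $x$.
The first marginal of this signed measure is $\nu_0$.
By \eqref{eq:ibp} and \eqref{eq:stat}, so is the second.

To restore positivity, put $D=(|S-\pi|-\pi/2)_+$.
Gaussian moment bounds give
\[
\|S(x,\cdot)-\pi(x)\|_{L^P(\gamma)}\le N:=|\phi_1|+|\phi_2|+\sqrt P\big(\sigma\pi+|s\phi_1|+|J|\big)+P\sigma\pi,
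\]
and $[N]_1\le C\lambda$ by Proposition \ref{prop:corr}.
Since $\int D\diff\gamma\le\min\{N,\pi(2N/\pi)^P\}$, the total mass of $D$ is at most $(C\lambda)^P$.

Let $D_1,D_2$ be the marginals of $D$, and let $D^\top$ be the image of $D$ under the exchange of the two coordinates.
Both marginals of $\hat S=S+D+D^\top$ equal $\hat\nu=\nu_0+D_1+D_2$, and
\begin{equation}\label{eq:sandwich}
\tfrac12\,\pi\otimes H\le\hat S\le\tfrac32\,\pi\otimes H+2D+D^\top .
\end{equation}
In particular $\|\hat\nu\|_1\in[1/2,2]$ if $c$ is small.
Define $\nu=\hat\nu/\|\hat\nu\|_1$ and $\widetilde Q(x,\cdot)=\hat S(x,\cdot)/\hat\nu(x)$.
Then $\nu\widetilde Q=\nu$, and \eqref{eq:dom} follows from \eqref{eq:sandwich} and its two marginals.

\emph{(2) Comparison of the kernels.}
Let $\hat Q(x,\cdot)$ be the law of $x+\hat b+\sqrt2Z$.
Convexity of $\Hel^2$, the formula for the Hellinger distance between Gaussians, and $\Prob(b\ne\hat b)\le\sigma^p$ give
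\begin{equation}\label{eq:QQ}
\Hel^2\big(Q(x,\cdot),\hat Q(x,\cdot)\big)\le C\big(\beta\eta\,\E|G-G^\circ|^2+\sigma^p\big).
\end{equation}
In the variable $z$, the density of $\hat Q(x,\cdot)$ with respect to $\gamma$ has the Hermite expansion
\[
L(x,z)=\E e^{\langle\hat b,z\rangle/\sqrt2-|\hat b|^2/4}=1+\frac{\langle\E\hat b,z\rangle}{\sqrt2}+\frac14\langle\Sigma,z\otimes z-I\rangle+L_3(x,z).
\]
Since $|\hat b|\le1$ and $p\le6$, we have $\|L_3(x,\cdot)\|_{L^2(\gamma)}\le C\E|\hat b|^3\le C\sigma^{p/2}$.
Also $|s-\E\hat b|\le\sigma^p$.

Let $\mathcal G=\{\sigma\le1,\ |\phi_1|+|\phi_2|\le\pi/2\}$ and $\theta=\sigma+|\phi_1|/\pi+(|\phi_2|/\pi)^{1/2}$.
By Proposition \ref{prop:corr},
\[
\pi(\mathcal G^c)+\int_{\mathcal G}\theta^P\diff\pi\le(C\lambda)^P .
\]
On $\mathcal G$ we have $\theta\le3$ and $\pi/2\le\nu_0\le3\pi/2$. Since
\[
S-\nu_0L=\frac1{\sqrt2}\big\langle J+(\pi+\phi_1)(s-\E\hat b)-\phi_2\E\hat b,z\big\rangle-\frac{\phi_1+\phi_2}4\langle\Sigma,z\otimes z-I\rangle-\nu_0L_3,
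\]
it follows that $\|S-\nu_0L\|_{L^2(\gamma)}\le C(|J|+\pi\theta^{p/2})$ on $\mathcal G$.
Apply the triangle inequality along $\hat S$, $S+D$, $\nu_0L+D$, $\nu_0L$, and use $S+D\ge\pi/2$ for the middle pair.
For $x\in\mathcal G$ this gives
\[
\Hel^2\big(\hat S(x,\cdot),\nu_0(x)\hat Q(x,\cdot)\big)\le C\big(|J|^2/\pi+\pi\theta^p+D_1+D_2\big).
\]
Divide by $\nu_0$.
In a Hilbert space, normalising a non-zero vector at most doubles its distance to a given unit vector.
Since also $\Hel^2\le2$ for probability measures, we get on $\mathcal G$
\[
\Hel^2\big(\widetilde Q(x,\cdot),\hat Q(x,\cdot)\big)\le C\left\{\theta^p+\left(\frac{|J|}\pi\wedge1\right)^2+\left(\frac{D_1+D_2}\pi\wedge1\right)\right\}.
\]
Now $\int(|J|/\pi\wedge1)^{2q}\diff\pi\le[J]_{p/2}^P$.
Hence the left side has $L^q(\pi)$ norm at most $C\lambda^p$ over all of $\R^d$.
With \eqref{eq:QQ}, this proves \eqref{eq:kernel} with $\pi$ in place of $\nu$, and \eqref{eq:dom} transfers the bound to $\nu$.

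\emph{(3) Comparison of $\nu$ and $\pi$.}
We have $[\hat\nu-\pi]_1\le C\lambda$.
Splitting the integral according to whether $|\hat\nu-\pi|\le\pi$ gives $\Hel^2(\hat\nu,\pi)\le C\lambda^2+(C\lambda)^P\le C\lambda^2$.
Normalisation costs at most a factor of four.

Next, $g=\hat\nu-\pi-\Div F$ satisfies $[g]_2\le C\lambda$. Therefore
\[
\int_{\{|g|>\pi\}}|g|\,\diff x\le C\lambda^p,\qquad\int_{\{|g|\le\pi\}}(g/\pi)^2\diff\pi\le C(\lambda^4+\lambda^p).
\]
For the second bound, use Jensen's inequality if $P\ge4$, and $t^2\le t^{P/2}$ on $[0,1]$ if $P<4$.
To prove \eqref{eq:weak} we may assume $\pi(f)=0$, so that $\|f\|_\infty\le\osc f$. Then
\[
|\nu(f)|\le2|\hat\nu(f)|=2\left|\int\big(fg-\langle\nabla f,F\rangle\big)\diff x\right| .
\]
The claim follows from the Cauchy--Schwarz and Poincar\'e inequalities, because $\|F/\pi\|_{L^2(\pi)}\le C\lambda\le C\sqrt\kappa\lambda^2$ by \eqref{eq:CR}.
\end{proof}

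The measure $\nu$ need not satisfy a Poincar\'e inequality, but \eqref{eq:dom} is an adequate substitute.

\begin{lemma}[mixing of the comparison chain]\label{lem:mix}
If $\lambda\le c$, then for all $j\ge0$ we have $\mu_0\widetilde Q^j\le4w\nu$ and
\[
\Hel^2(\mu_0\widetilde Q^j,\nu)\le4we^{-j/(C\kappa)}+w^2(C\lambda)^P .
\]
\end{lemma}

\begin{proof}
Let $u_j$ be the density of $\mu_0\widetilde Q^j$ with respect to $\nu$, and let $v_j=\Var_\nu(u_j)$.
Since $\nu\ge\pi/4$ and $\nu$ is invariant, $0\le u_j\le4w$ and $v_0\le4w$.

Write $u=u_{j+1}$.
If $(X,X')\sim\nu\otimes\widetilde Q$, then $u(X')=\E[u_j(X)\mid X']$. By \eqref{eq:dom},
\[
v_j-v_{j+1}=\E\big[(u_j(X)-u(X'))^2\big]\ge\tfrac14\,\pi\big(H(u^2)-(Hu)^2\big).
\]
The Poincar\'e inequality and \eqref{eq:bessel} give
\[
\Var_{H\pi}(u)=\pi\big(H(u^2)-(Hu)^2\big)+\Var_\pi(Hu)\le(1+\kappa/2)\,\pi\big(H(u^2)-(Hu)^2\big).
\]
By \eqref{eq:dom} again, $v_{j+1}\le3\Var_{H\pi}(u)+w^2(C\lambda)^P$.
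Since $\kappa\ge1$ by \eqref{eq:CR}, these three inequalities imply
\[
v_{j+1}\le C\kappa(v_j-v_{j+1})+w^2(C\lambda)^P .
\]
Iterate this recursion and use $\Hel^2(\mu_0\widetilde Q^j,\nu)\le v_j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

Take the constant in the exponent of $\Err$ to be at least one and at least that of Lemma \ref{lem:mix}.
Let $\tau=\min\{j\ge0:|Y_j|>R\}$.
We first prove \eqref{eq:main} together with
\begin{equation}\label{eq:exit}
\Prob(\tau\le k)\le C\big(\Err+kw\,\pi(|x|>R)\big).
\end{equation}
These assertions are trivial unless $\Err$ is below a small absolute constant, which we now assume.
Then $\lambda\le c$, $k\ge\kappa$, and
\begin{equation}\label{eq:small}
kw^2(C\lambda)^P=k\big\{w^{2/q}(C\lambda)^p\big\}^q\le C\Err,\qquad
\lambda^4\le\lambda^{p-2}\le\kappa\lambda^p\le k\lambda^p\le C\Err .
\end{equation}
The second chain of inequalities uses $p\le6$ and \eqref{eq:CR}.

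\emph{(1) The Hellinger distance.}
Let $\Prob$ and $\widetilde\Prob$ be the path laws of the chains with kernels $Q$ and $\widetilde Q$ started from $\mu_0$.
For $h\ge0$, Jensen's inequality and Lemma \ref{lem:mix} give $(\mu_0\widetilde Q^j)(h)\le(4w)^{1/q}\|h\|_{L^q(\nu)}$.
By Proposition \ref{prop:chain} and \eqref{eq:kernel},
\begin{equation}\label{eq:path}
\Hel^2(\Prob,\widetilde\Prob)\le Cw^{1/q}k(\lambda^p+\beta\eta\delta)\le C\Err .
\end{equation}
Data processing, Lemma \ref{lem:mix} and \eqref{eq:small} now give $\Hel^2(\mu_k,\nu)\le C\Err$.
Since $\Hel^2(\nu,\pi)\le C\lambda^2$, the second bound in \eqref{eq:main} follows.

\emph{(2) The truncated Wasserstein distance.}
Let $f$ be bounded and Lipschitz with $\pi(f)=0$.
The identity $\mu_k-\nu=2\sqrt\nu(\sqrt{\mu_k}-\sqrt\nu)+(\sqrt{\mu_k}-\sqrt\nu)^2$ gives
\[
|\mu_k(f)-\nu(f)|\le C\sqrt{\Err\,\nu(f^2)}+C\Err\osc f .
\]
By \eqref{eq:dom} and \eqref{eq:small}, $\nu(f^2)\le3\kappa\|\nabla f\|_{L^2(\pi)}^2+C\Err(\osc f)^2$.
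Adding \eqref{eq:weak} and using \eqref{eq:small} once more, we obtain
\[
|\mu_k(f)-\pi(f)|\le C\sqrt{\kappa\Err}\,\|\nabla f\|_{L^2(\pi)}+C\Err\osc f .
\]
Lemma \ref{lem:transport} yields $\W_{2,R}^2(\mu_k,\pi)\le C(\kappa+R^2)\Err$.
In the original coordinates this is the first bound in \eqref{eq:main}.

\emph{(3) The exit probability.}
We have $\Prob(\tau\le k)\le2\widetilde\Prob(\tau\le k)+2\Hel^2(\Prob,\widetilde\Prob)$, and Lemma \ref{lem:mix} gives $\widetilde\Prob(\tau\le k)\le4w(k+1)\nu(|x|>R)$.
Thus \eqref{eq:exit} follows from \eqref{eq:dom}, \eqref{eq:small} and \eqref{eq:path}.

\emph{(4) The untruncated distance.}
We no longer need $\Err$ to be small.
On $\{1\le\tau\le k\}$ we have $|Y_\tau|\le2R+(|Y_\tau-Y_{\tau-1}|-R)_+$.
All the $Y_j$ have densities, so the Markov property and the additional hypothesis give
\begin{align*}
\E\big[|Y_k|^2;|Y_k|>R\big]&\le\E\big[|Y_\tau|^2+R^2;\tau\le k\big]\\
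&\le w\int_{|x|>R}|x|^2\diff\pi+9R^2\Prob(\tau\le k)+2k\Theta_R .
\end{align*}
Combining this with \eqref{eq:exit}, \eqref{eq:untruncate} and \eqref{eq:main} proves \eqref{eq:full}. \qed

\subsection{Proof of Corollary \ref{cor:nak}}

We work in the original coordinates, with the convention on constants from Section \ref{sec:concise}.
We apply Theorem \ref{thm:main} to $\bar\pi\propto e^{-\beta\bar U_r}$ with $p=6$ and $q=d$.

\emph{(1) The target and the initial law.}
The following elementary consequences of (N1) are proved in \cite[Sections 4.3 and 5.3]{Nak}, the second after \cite{RRT}:
\begin{gather*}
|\phi(x)|\le\|\phi\|_{\mathbb M}+\omega_\phi(1)|x|\quad(\phi=\nabla U,\widetilde G),\\
U(x)\ge\frac m3|x|^2-C,\qquad\|\bar U_r-U\|_\infty\le r\omega_{\nabla U}(r).
\end{gather*}
They imply $\frac m3|x|^2-C\le\bar U_r(x)\le\|\nabla U\|_{\mathbb M}|x|^2+C$.
Comparison with Gaussian integrals then gives $\bar\pi(e^{|x|^2/C})\le e^{Cd}$ and, by (N3), $\mu_0\le w\bar\pi$ with $w=e^{Cd}$.
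In particular,
\[
w^{2/q}\le C,\qquad\big\||x|\big\|_{L^{6d}(\bar\pi)}\le C\sqrt d,\qquad\int_{|x|>R}|x|^2\diff\bar\pi\le e^{Cd-R^2/C}.
\]
By bounded perturbation, $\bar\pi$ has Poincar\'e constant at most $C\cP$.
Also $|\bar\pi/\pi-1|\le Cr\omega_{\nabla U}(r)$.
Lemma \ref{lem:transport} with $B=0$, followed by $R\to\infty$ in \eqref{eq:untruncate}, gives
\[
\W_2^2(\bar\pi,\pi)\le C\cP(r\omega_{\nabla U}(r))^2 .
\]

\emph{(2) The stochastic gradient.}
Take $G^\circ=\nabla\bar U_r$ for the first assertion, and $G^\circ=\nabla\bar U_r+G-\widetilde G$ for the second.
In both cases $M\le C(1+\varsigma)\sqrt d$ and $\delta\le C\delta_*$. Therefore
\[
\Err\le Ck\eta\big((1+\varsigma)^6d^{18}\eta^2+\delta_*\big)+e^{Cd-k\eta/(C\cP)} .
\]

\emph{(3) The tails.}
Expanding the square and using the restriction on $\eta$, we get
\[
\E[|Y_1|^2\mid Y_0=x]\le(1-\eta\tilde m)_+|x|^2+Cd\eta .
\]
Hence $\E[|Y_j|^2\mid Y_0=x]\le|x|^2+Cd$ for all $j$.
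Take $R^2=C(d+\log(1/\eta))$ with $C$ large.
Then \eqref{eq:full} applies, and its middle term is at most $k\eta^3$.
Finally,
\[
(|Y_1-x|-R)_+^2\le2\eta^2|G-G^\circ|^2+2R^{-4}\big(\eta|G^\circ|+\sqrt{2\eta/\beta}\,|Z_0|\big)^6 .
\]
Since $R^2\ge d$, this gives $\Theta_R\le CR^2(\eta^2\delta_*+(1+\varsigma)^6\eta^3)$.
The corollary follows from \eqref{eq:full} and the triangle inequality. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

In this subsection, constants may depend on $p$ and $\ell$.
The example has a density that behaves like $x^\alpha$ to the right of the origin and is negligible to the left.
The algorithm occasionally jumps across the origin and is then trapped.

\emph{(1) The potential.}
Fix $\alpha\in(p-1,\ell+1)$.
There are a set $N\subset[-3,0]$ of arbitrarily small Lebesgue measure $|N|$ and a Lipschitz function $V$, vanishing outside $[-3,0]$, such that $|V|\le1$ and
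\[
x-\eta(x+V'(x))=-2\qquad\text{for }x\in[-3,0]\setminus N .
\]
To construct $V$, divide $[-3,0]$ into short intervals.
On each of them, integrate the prescribed derivative starting from zero, and return linearly to zero on a tiny final subinterval.
For $a\in(0,\sqrt\eta)$, to be chosen after $N$ and $V$, put
\[
U(x)=\frac{x^2}2-\alpha\log(x\vee a)+V(x).
\]
Then
\[
\pi(|U'|^p)\le C\left(1+\int_0^1x^{\alpha-p}\diff x+a^\alpha\|V'\|_\infty^p\right),
\]
which is at most $C$ if $a$ is small.

The measure $\pi$ is within constant factors of $\pi_1+a^\alpha\gamma$, where $\pi_1\propto x_+^\alpha e^{-x^2/2}$.
Both $\pi_1$ and $\gamma$ are $1$-strongly log-concave, so their Poincar\'e constants are at most one.
Since $\pi_1/\gamma\in L^2(\gamma)$, we also have $|\pi_1(f)-\gamma(f)|^2\le C\gamma(f'^2)$.
Hence
\[
\int(f-\pi_1(f))^2\diff(\pi_1+a^\alpha\gamma)\le C\int f'^2\diff(\pi_1+a^\alpha\gamma),
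\]
and $\cP\le C$.

\emph{(2) Approaching the origin.}
Let $f(x)=(x\vee\sqrt\eta)^{-\ell}$.
For $x\ge2\sqrt\eta$ and $h=\sqrt\eta/x$, a step from $x$ satisfies $Y_1\le x(1+\alpha h^2+\sqrt2hZ_0)$.
Since $f$ is non-increasing, a Taylor expansion gives
\begin{align*}
\E[f(Y_1)\mid Y_0=x]&\ge x^{-\ell}\,\E\Big[\big\{(1+\alpha h^2+\sqrt2hZ_0)\vee\tfrac12\big\}^{-\ell}\Big]\\
&\ge x^{-\ell}\big\{1+\ell(\ell+1-\alpha)h^2-Ch^3\big\}.
\end{align*}
Thus there is a constant $A\ge2$ such that
\[
\E[f(Y_1)\mid Y_0=x]\ge f(x)+c\eta f(x)^{1+2/\ell}\qquad\text{for }x\ge A\sqrt\eta .
\]

Let $\tau=\min\{j\ge0:Y_j<A\sqrt\eta\}$ and $F_j=\E f(Y_{j\wedge\tau})$.
The sequence $F_j$ is non-decreasing, and $c_1\le F_j\le\eta^{-\ell/2}$ for a constant $c_1>0$.
Suppose that $\Prob(\tau\le n)\le\frac12c_1\eta^{\ell/2}$.
Then $\E[f(Y_j);\tau>j]\ge F_j/2$ for $j<n$, and Jensen's inequality gives $F_{j+1}\ge F_j(1+c\eta F_j^{2/\ell})$.
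Since $\eta F_j^{2/\ell}\le1$, it follows that $F_{j+1}^{-2/\ell}\le F_j^{-2/\ell}-c\eta$.
This forces $n\eta\le C_1$ for a constant $C_1$.
Consequently,
\[
\Prob(\tau\le n)\ge c\eta^{\ell/2}\qquad\text{for }n=\lfloor C_1/\eta\rfloor+1 .
\]

\emph{(3) Entering the trap.}
A step from $x\ge A\sqrt\eta$ is Gaussian with variance $2\eta$ and non-negative mean.
Conditionally on landing below $A\sqrt\eta$, it lands in $[\sqrt\eta,A\sqrt\eta)$ with probability at least $c$.
Indeed, by the monotone likelihood ratio property this probability is smallest for mean zero.
The same conditional bound holds for $Y_0\sim\pi$ if $a^\alpha\le\eta^{(\alpha+1)/2}$.
From any point of $[\sqrt\eta,A\sqrt\eta)$, the next iterate lies in $[-1,0]$ with probability at least $c$.
Hence the chain visits $[-1,0]$ at some time in $\{1,\dots,n+1\}$ with probability at least $c\eta^{\ell/2}$, where $c$ does not depend on $N$, $V$ or $a$.

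Suppose that $k\ge n+2$.
After such a visit we have $Y_k\in[-3,-1]$, unless $Y_j\in N$ for some $1\le j\le k$ or $\sqrt{2\eta}|Z_j|>1$ for some $j<k$.
Since $k\le\eta^{-2}$, these exceptions have probability at most
\[
\eta^{-2}\left(|N|\eta^{-1/2}+2e^{-1/(4\eta)}\right).
\]
Taking first $\eta$ and then $|N|$ small, we obtain $\mu_k((-\infty,-1])\ge c\eta^{\ell/2}$.
On the other hand, $\pi((-\infty,0])\le Ca^\alpha$.
For small $a$ we conclude that
\[
\W_{2,1}^2(\mu_k,\pi)\ge\mu_k((-\infty,-1])-\pi((-\infty,0])\ge c\eta^{\ell/2},
\]
which is the assertion. \qed

\end{document}
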